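# Online distributed algorithms for mixed equilibrium problems with arbitrarily many coupled constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers online mixed equilibrium problems in which the agents of a time-varying digraph share $h$ coupled inequality constraints. Existing algorithms exchange a dual vector with $h$ entries, and we ask whether this is necessary. First, a randomized algorithm is designed that keeps no dual vector and mentions at most one constraint per message. Suppose that the local constraint vectors are bounded in the Euclidean norm and that the solutions have path length at most $P$. Then the dynamic regret and the cumulative violation over $T$ rounds are $\tilde{\mathcal O}(\sqrt T+T^{2/3}P^{1/3})$ with high probability, independently of $h$. Second, this rate is shown to be optimal for messages of logarithmic length. More generally, for the $\ell_p$ norm with $2\le p<\infty$, large $h$, and a total of $B$ bits with $P\le B<T$, the minimax error is $T\big(B^{-1/p}+(P/B)^{1/(p+1)}\big)$ up to logarithms. Third, randomization is shown to be essential. A deterministic algorithm needs $\Omega(h)$ bits per round to make the cumulative violation sublinear, even if the solution never moves.

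## 1 Introduction

An equilibrium problem asks for a feasible point $x^*$ with $f(x^*,y)\ge0$ for every feasible $y$. It covers convex optimization, variational inequalities and convex games [2]. When $f$ is a sum of local bifunctions, it is called a mixed equilibrium problem (MEP). In networks, the constraints are often sums as well. For example, transmitters that share a spectral mask must satisfy

$$\sum_{i=1}^nG_i^t(x,\omega_k)\le0,\qquad k=1,\dots,h,\tag{1}$$

where $\omega_k$ is a frequency bin and only transmitter $i$ knows $G_i^t$. Here $h$ can be far larger than the dimension of $x$, and no agent can check even one constraint alone.

Online distributed MEPs with such constraints were introduced by Xu, Lu, Wang and Zhu [1]. They prove sublinear dynamic regret and violation for a primal-dual mirror descent algorithm. They also point out that coupled constraints, unlike local ones, require the agents to estimate a common dual variable. Accordingly, each of their messages contains $h$ multipliers, and the constants in their analysis grow as $h^2$.

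Primal-dual exchanges are also the usual tool in online distributed optimization with coupled constraints [3], [4]. Communication-efficient online schemes are studied in [5], [6]. For a single decision maker, violations without cancellation are considered in [7], and $\tilde{\mathcal O}(\sqrt T)$ bounds on static regret and on such violations are obtained in [8].

Large constraint systems are often handled by sampling. For example, rows are sampled by their norms in [9], [10], random feasibility steps are analyzed in [11], and stochastic methods for many constraints are given in [12], [13]. A distributed random projection method appears in [14], and communication bounds for linear programs appear in [15]. In these works, each constraint is available at one location. To our knowledge, the communication required by many *coupled* constraints in a dynamic environment has not been determined. The contributions of this paper are as follows.

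1) We design an algorithm whose messages have $\mathcal O(m\log(2hT))$ bits, where $m$ is the dimension of the decision. Under the assumptions of [1] on the bifunctions and constraints, its error bounds do not depend on $h$. They have a smaller exponent than those of [1], and they hold for a stronger measure of violation.

2) We prove matching lower bounds for all randomized algorithms with the same communication budget. In particular, the term $T^{2/3}P^{1/3}$ is a real price of short messages, since unlimited communication gives $\mathcal O(1+\sqrt{TP})$.

3) We prove that deterministic algorithms need $\Omega(h)$ bits per round on average. Thus, messages as long as the dual vector are necessary for deterministic algorithms and unnecessary for randomized ones.

Section 2 states the problem. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 contains examples, and Section 6 concludes. The proofs are in Section 7.

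***Notations.*** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ is the $\ell_p$ norm, and $[\cdot]_+$ is the entrywise positive part. The first coordinate of $x$ is $x^1$, and $e_1$ is the first unit vector. $\nabla_2f$ is the gradient in the second argument. Constants in $\mathcal O(\cdot)$ may depend on $n,U,m,p,\Omega$ and the bounds $\kappa,\kappa_j$ below, but not on $h,T,P$. In $\tilde{\mathcal O}(\cdot)$, powers of $\ln(2T/\nu)$ are also omitted, where $\nu$ is the failure probability.

## 2 Problem formulation

### 2.1 Basic graph theory

The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, communicate in round $t$ along the edges of a digraph $\mathcal G(t)$. Divide time into consecutive windows of $U$ rounds. The graph is *$U$-strongly connected* if the union of its edges over each window is strongly connected.

**Assumption 1.** $\mathcal G(t)$ is $U$-strongly connected. Each agent knows $n$, $U$ and its own label.

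Unlike [1], we use labels and knowledge of $n$ and $U$, but we need no balanced weights. An agent *floods* a packet if every agent holding the packet forwards it in every round.

**Lemma 1.** *Under Assumption 1, a flooded packet reaches all agents within $nU$ rounds.*

**Proof.** These rounds contain $n-1$ whole windows. In each of them, some edge leaves the informed set, unless that set is already $\mathcal V$. □

### 2.2 Online MEPs with many coupled inequality constraints

In round $t=1,\dots,T$, agent $i$ chooses $x_i(t)\in\Omega\subset\mathbb R^m$. It then learns a bifunction $f_i^t$ and a map $g_i^t=(g_{i1}^t,\dots,g_{ih}^t)$. These data are arbitrary, but are fixed before any random choice is made. Let

$$f^t=\sum_if_i^t,\qquad g^t=\sum_ig_i^t,\qquad \mathcal X^t=\{x\in\Omega: g^t(x)\le0\}.$$

The MEP of round $t$ is to find $x_t^*\in\mathcal X^t$ with $f^t(x_t^*,y)\ge0$ for all $y\in\mathcal X^t$. We fix $2\le p<\infty$ unless stated otherwise.

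**Assumption 2.** For all $i,k,t$:

(i) $\Omega$ is compact and convex with nonempty interior, $\|x\|\le\kappa$ on $\Omega$, and $\mathcal X^t\ne\emptyset$;

(ii) $f_i^t(x,\cdot)$ and $g_{ik}^t$ are convex and differentiable;

(iii) $\|\nabla_2f_i^t\|\le\kappa_1$, $\|g_i^t\|_p\le\kappa_2$ and $\|\nabla g_{ik}^t\|\le\kappa_3$ on $\Omega$.

**Assumption 3.** $f_i^t(x,x)=0$, each $f_i^t$ is Lipschitz in its first argument, and $f^t(x,y)+f^t(y,x)<0$ for distinct $x,y\in\mathcal X^t$.

For $p=2$, these are the assumptions of [1], after passing to the affine hull of $\Omega$. They make $x_t^*$ unique. They bound each constraint gradient, but they allow the Jacobian of $g_i^t$ to grow with $h$. The next condition is used only where it is named.

**Assumption 4.** $\sum_k\|\nabla g_{ik}^t(x)\|^p\le\kappa_4^p$ for all $i,t$ and $x\in\Omega$.

As in [1], the dynamic regret and the path length are

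$$\mathcal R_{i,T}=-\sum_{t=1}^Tf^t(x_i(t),x_t^*),\qquad \Theta_T=\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|.$$

Feasibility is measured by the cumulative violation

$$V_{i,T}=\sum_{t=1}^T\big\|[g^t(x_i(t))]_+\big\|_p.$$

It dominates the violation $\mathcal R^g_{i,T}=\|[\sum_tg^t(x_i(t))]_+\|_p$ used in [1], in which different rounds can cancel.

**Definition 1.** The *record* of a run is the list of all messages, with their times, senders and receivers. An algorithm has *budget* $B$ if, for each graph sequence and each value of its random seed, at most $2^B$ records can occur.

For example, an algorithm that sends $B$ bits in total on a fixed schedule has budget $B$.

**Problem 1.** Given $T$, a budget $B$ and a bound $\Theta_T\le P$, how small can the regret and the violation be when $h$ is arbitrarily large?

The answer will be expressed through

$$\Psi(N)=N^{-1/p}+(P/N)^{1/(p+1)}.$$

## 3 Online distributed strategy involving sampled constraint information

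### 3.1 The design of online distributed algorithm

For a smooth convex function $\phi$ with positive definite Hessian, let

$$\mathcal D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle,\qquad \|d\|_x^2=\langle d,\nabla^2\phi(x)d\rangle,$$

and let $\|\cdot\|_x^*$ be the dual norm. We use the following standard facts on self-concordant barriers.

**Lemma 2** ([16], [17, Ch. 4]). *There are $\vartheta=\mathcal O(m)$ and a smooth convex $\phi$ on $\operatorname{int}\Omega$, which has positive definite Hessian and attains its minimum, such that for $x\in\operatorname{int}\Omega$:*

*(i) $x+d\in\Omega$ whenever $\|d\|_x\le1$;*

*(ii) $\mathcal D_\phi(y,x)\ge\|y-x\|_x-\ln(1+\|y-x\|_x)$ for $y\in\operatorname{int}\Omega$;*

*(iii) $\langle\nabla\phi(x),y-x\rangle\le\vartheta$ for $y\in\Omega$.*

Move the origin to the minimizer of this barrier, which at most doubles $\kappa$. Let $r>0$ be the radius of a ball about $0$ contained in $\Omega$.

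Choose an integer $\tau$ with $\tau_0:=(n+2)nU\le\tau\le T$, and put $N=\lceil T/(2\tau)\rceil$. Divide time into $2N$ blocks of $\tau$ rounds, so that $2N\tau\le3T$. For $t>T$, set $f_i^t=0$, $g_i^t=0$ and $x_t^*=x_T^*$. Two choices of parameters are considered.

- **Choice I.** $\phi$ is the barrier, $\delta=\min\{\frac12,\Psi(N)\}$, $\Lambda=1+\vartheta\ln\frac1\delta+\frac{2\vartheta P}{r\delta}$, and $W=(3\sqrt m+6)\kappa_2$.
- **Choice II** (under Assumption 4). $\phi(x)=\|x\|^2/(2\kappa^2)$, $\delta=0$, $\Lambda=1+2P/\kappa$, and $W=\kappa\kappa_4+6\kappa_2$.

In both cases $\|v\|_x^*\le\kappa\|v\|$. For Choice I, this holds because $x\pm d\in\Omega$ implies $\|d\|\le\kappa$.

Two independent copies of the procedure below are run, one on the odd blocks and one on the even blocks. Each copy communicates while the other plays. The blocks of one copy are numbered $s=1,\dots,N$. Put $\varepsilon=\kappa_2/(hN)$, and start with

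$$z_1=0,\qquad Q=0,\qquad \eta=\eta_0:=\min\{\tfrac12,\sqrt{\Lambda/N}\}.$$

**Step 1 (play).** In each round $t$ of block $s$, all agents play $z_s$. Agent $i$ rounds its local data to fixed grids, obtaining $u_i^t,v_{ik}^t\in\mathbb R^m$ and $c_{ik}^t\in\mathbb R$ with

$$\begin{gathered}\|u_i^t\|\le\kappa_1,\qquad\|u_i^t-\nabla_2f_i^t(z_s,z_s)\|\le\frac{\kappa_1}N,\qquad\|v_{ik}^t-\nabla g_{ik}^t(z_s)\|\le\frac\varepsilon{2\kappa},\\ \varepsilon\le g_{ik}^t(z_s)-\delta g_{ik}^t(0)-c_{ik}^t\le2\varepsilon.\end{gathered}\tag{2}$$

It gives constraint $k$ the weight $w_{ik}^t=\|v_{ik}^t\|_{z_s}^*+|c_{ik}^t|+\varepsilon$.

**Step 2 (sample).** After the block, agent 1 draws a uniform round $t=t_s$ of the block and an independent uniform agent $j$, and floods $(t,j)$. Agent $j$ draws $k$ with probability proportional to $(w_{jk}^t)^p$ and floods it. Then each agent $i$ in turn floods $(u_i^t,v_{ik}^t,c_{ik}^t)$.

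**Step 3 (update).** Every agent computes

$$\bar u_s=\frac{\sum_iu_i^t}{2n\kappa\kappa_1},\qquad \bar v_s=\frac{\sum_iv_{ik}^t}{\sum_iw_{ik}^t},\qquad \rho_s=\frac{[\sum_ic_{ik}^t]_+}{\sum_iw_{ik}^t}\in[0,1],$$

$$z_{s+1}=\arg\min_{x\in(1-\delta)\Omega}\Big\{\mathcal D_\phi(x,z_s)+\big\langle\eta\bar u_s+\tfrac14\rho_s^{p-1}\bar v_s,\,x\big\rangle\Big\}.\tag{3}$$

**Step 4 (restart).** Add $\rho_s^p$ to $Q$. If $Q\ge32\Lambda$, reset $z_{s+1}=0$ and $Q=0$, and halve $\eta$.

By Lemma 1, the $n+2$ floods take at most $\tau_0$ rounds. Hence all agents know the same $z_{s+1}$ before this copy plays again. Each transmitted number has $\mathcal O(\log(2hT))$ bits. So a message has $\mathcal O(m\log(2hT))$ bits, and the budget is $\mathcal O(N\log(2hT))$.

**Remark 1.** Several ingredients are borrowed. Sampling by row norms and the feasibility step come from [9]–[11]. Barriers were brought into online learning in [18], and interleaved copies are used against delay in [19]. Step 4 is a restart version of the exponential penalty of [8]. The point specific to our setting is that convexity alone keeps the total local weight bounded in the barrier norm, however large $h$ is.

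### 3.2 The convergence analysis

Throughout this subsection, Assumptions 1–3 hold and $\Theta_T\le P$. We first bound the weights.

**Lemma 3.** *For all $i$ and $t$, $\sum_k(w_{ik}^t)^p\le W^p$.*

**Proof.** See Appendix A. □

Fix one copy, and let $\mathcal F_s$ be generated by its draws for blocks $1,\dots,s-1$. Write $c^t=(\sum_ic_{ik}^t)_{k\le h}$. The next lemma shows that one sampled constraint accounts for the whole violation.

**Lemma 4.** *For every $s$,*

$$\sum_{t\in\text{block }s}\|[c^t]_+\|_p^p\le\tau(nW)^p\,\mathbb E[\rho_s^p\mid\mathcal F_s].$$

**Proof.** See Appendix B. □

The sampled quantities are controlled on every sample path. Let $y_s=(1-\delta)x_{t_s}^*$.

**Lemma 5.** *For every outcome of the draws,*

$$\sum_{s=1}^N\langle\bar u_s,z_s-y_s\rangle\le2\sqrt{\Lambda N},\qquad\sum_{s=1}^N\rho_s^p\le33\Lambda\log_2(2N).$$

**Proof.** See Appendix C. □

These lemmas give the main upper bound.

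**Theorem 1.** *Let Assumptions 1–3 hold, $\Theta_T\le P$ and $\nu\in(0,1)$. Put $\Gamma=66\Lambda\log_2(2N)+2\ln(4/\nu)$. With probability at least $1-\nu$, for all $i$,*

$$\mathcal R_{i,T}\le6n\kappa\kappa_1T\Big(\delta+2\sqrt{\Gamma/N}\Big),\qquad V_{i,T}\le3nT\Big(\kappa_2\delta+2W(\Gamma/N)^{1/p}\Big).\tag{4}$$

*In particular:*

*(i) with Choice I, both quantities are at most $\tilde{\mathcal O}(T\Psi(N))$;*

*(ii) with Assumption 4 and Choice II,*

$$\mathcal R_{i,T}\le\tilde{\mathcal O}\Big(T\sqrt{\tfrac{1+P}N}\Big),\qquad V_{i,T}\le\tilde{\mathcal O}\Big(T\big(\tfrac{1+P}N\big)^{1/p}\Big).$$

**Proof.** See Appendix D. □

**Remark 2.** Take $p=2$ and $\tau=\tau_0$, so that $N$ is of order $T$. Then (i) gives $\tilde{\mathcal O}(\sqrt T+T^{2/3}P^{1/3})$ and (ii) gives $\tilde{\mathcal O}(\sqrt{T(1+P)})$. The number $h$ does not occur in (4), and no Slater condition is needed.

**Remark 3.** A bound of the form given in [1] requires no knowledge of $\Theta_T$. In the setting of Remark 2, run Choice I with $P=T^{1-a}$, where $0<a<1$. Both errors are always at most $\mathcal O(T)$, so for every $\Theta_T$ they are at most $\tilde{\mathcal O}(T^{1-a/3}+T^a\Theta_T)$. With the same term $T^a\Theta_T$, the bounds in [1] contain $T^{1+a-2b}$ and $T^{1-(a-b)/2}$. The larger of these is at least $T^{1-a/5}$ for every $b$.

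## 4 Limits of online distributed strategies involving short messages

### 4.1 The design of hard instances

In this section, $\Omega$ is the unit ball of $\mathbb R^m$, $m\ge1$, and $\kappa_1=3$, $\kappa_2=\kappa_3=\kappa_4=1$. Only agents 1 and 2 have nonzero data. The results hold for every graph sequence. They remain true if the random seed is public and each agent knows all of its own future data.

Fix $1\le M\le T$, $\beta\in(0,1]$ and $h_0\le h$, and put $\gamma=h_0^{-1/p}$. Split the horizon into $M$ periods, each of length at least $T/(2M)$. Agent $i\in\{1,2\}$ holds bits $\alpha_{ijk}$ for $j\le M$ and $k\le h_0$. During period $j$, let

$$f_1^t(x,y)=\langle x-2e_1,y-x\rangle,\qquad g_{ik}^t(x)=\gamma\Big(\alpha_{ijk}\,2^{(x^1-1)/\beta}-\frac12\Big).\tag{5}$$

All other functions are zero.

Put $Z_j=1$ if $\alpha_{1jk}=\alpha_{2jk}=1$ for some $k$, and $Z_j=0$ otherwise. In period $j$, the feasible set is $\{x\in\Omega:x^1\le1-\beta Z_j\}$. The solution is the projection of $2e_1$ onto this set, so

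$$x_t^*=(1-\beta Z_j)e_1,\qquad\Theta_T\le(M-1)\beta.$$

Assumptions 2 and 3 hold if $\gamma\le\beta$. Assumption 4 also holds if $\beta=1$.

The bits are drawn as follows, with all draws independent. For each $(j,k)$, choose a uniform owner $E_{jk}\in\{1,2\}$ and a fair bit $\xi_{jk}$. The owner receives $\xi_{jk}$, and the other agent receives $0$. For each $j$, choose a fair bit $Z_j$ and a uniform index $K_j\le h_0$. If $Z_j=1$, overwrite the pair at $(j,K_j)$ by $(1,1)$. This agrees with the definition of $Z_j$ above.

### 4.2 The lower bound analysis

The first lemma applies the information-theoretic argument of [20] for set disjointness to $M$ instances at once.

**Lemma 6.** *Let an algorithm have budget $B$, and let $h_0\ge128(1+B/M)$. Any guesses $\hat Z_1,\dots,\hat Z_M$ made by agent 1 satisfy $\sum_j\Pr(\hat Z_j\ne Z_j)\ge M/4$.*

**Proof.** See Appendix E. □

An agent that does not know $Z_j$ either stays away from the boundary and pays regret, or approaches it and pays violation.

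**Lemma 7.** *Under the conditions of Lemma 6, some instance (5) satisfies*

$$\frac{\mathbb E\mathcal R_{1,T}}\beta+\frac{5\,\mathbb EV_{1,T}}\gamma\ge\frac T{16}.$$

*If $M=1$, then $V_{1,T}$ may be replaced by $\mathcal R_{1,T}^g$.*

**Proof.** See Appendix F. □

**Theorem 2.** *Let $B\ge1$, $0\le P\le B$, $P^pB<T^{p+1}$ and $h\ge386B$. For every randomized algorithm with budget $B$, the following hold.*

*(i) Some instance satisfying Assumptions 2 and 3, with $\Theta_T\le P$, has*

$$\max\{\mathbb E\mathcal R_{1,T},\mathbb EV_{1,T}\}\ge\frac{T\,\Psi(B)}{4000}.$$

*(ii) Some instance satisfying Assumptions 2–4, with $\Theta_T\le P$, has*

$$\max\{\mathbb E\mathcal R_{1,T},\mathbb EV_{1,T}\}\ge\frac T{4000}\Big(\frac{1+P}B\Big)^{1/p}.$$

*For $p=\infty$ and $h\ge386B$, the lower bound is $T/96$, already with $P=0$. Whenever $P=0$, these bounds also hold with $\mathcal R^g_{1,T}$ in place of $V_{1,T}$.*

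**Proof.** See Appendix G. □

Theorems 1 and 2 together answer Problem 1.

**Corollary 1.** *Let $1\le B<T$, $0\le P\le B$ and $h\ge386B$. Consider algorithms with budget $B$, and instances with $\Theta_T\le P$ that satisfy Assumptions 1–3 with the constants above. Up to factors polylogarithmic in $hT$, the minimax value of $\max_i\max\{\mathbb E\mathcal R_{i,T},\mathbb EV_{i,T}\}$ is*

$$T\Big(B^{-1/p}+(P/B)^{1/(p+1)}\Big).$$

*If Assumption 4 is added, it is $T((1+P)/B)^{1/p}$.*

**Proof.** The lower bounds are Theorem 2. For the upper bounds, apply Theorem 1 with $\nu=1/T$ and with $N$ a sufficiently small multiple of $B/\log(2hT)$. If no admissible $\tau$ gives such an $N$, then $B=\mathcal O(\log(2hT))$ and the trivial bound $\mathcal O(T)$ suffices. □

**Remark 4.** These rates are caused by the budget. With unlimited communication, the agents can flood their functions and play $(1-\delta)x^*_{t-nU-1}$. Put $\Delta_t=\|x^*_{t-nU-1}-x_t^*\|$. If $\Delta_t\le\delta r$, this decision lies in $(1-\delta)x_t^*+\delta\Omega$, so its violation is at most $n\kappa_2\delta$. There are $\mathcal O(1+P/\delta)$ other rounds, and the regret is $\mathcal O(1+P+\delta T)$. For $P\le T$, taking $\delta=\sqrt{P/T}$ gives $\mathcal O(1+\sqrt{TP})$ for both errors.

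Finally, we show that the random draws in Step 2 cannot be replaced by any deterministic rule.

**Theorem 3.** *For every deterministic algorithm with budget $B\le(h/48-2)T$, there is an instance satisfying Assumptions 2–4, with affine constraints and $\Theta_T=0$, on which $V_{1,T}\ge T/64$.*

**Proof.** See Appendix H. □

**Remark 5.** Theorem 3 applies with $h$ fixed and $T\to\infty$. It covers every deterministic quantizer, compressor and event-triggering rule. Its proof is a fooling argument for gap equality, of the kind used for data streams in [21].

## 5 Examples

The following examples are analytical.

**Example 1.** In (1), put $g_{ik}^t(x)=h^{-1/2}G_i^t(x,\omega_k)$ and $p=2$. Then $V_{i,T}$ adds up the root-mean-square excess over the mask. Suppose that the root mean squares of $G_i^t$ and $\nabla_xG_i^t$ over the bins are bounded. Theorem 1(ii) gives errors $\tilde{\mathcal O}(\sqrt{T(1+P)})$, and refining the frequency grid lengthens the messages only logarithmically. Uniform sampling would not suffice, because one narrow interference peak can carry a violation of order one and is hit once in $h$ draws on average.

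**Example 2.** Let $p=2$ and $P=T^\theta$ with $0\le\theta<1$. The table lists the exponent of $T$ in the larger of regret and violation.

| Strategy | Message length | Exponent | Dependence of the bound on $h$ |
|---|---|---|---|
| [1], best step sizes, for $\mathcal R^g_{i,T}$ | $m+h$ reals | $(5+\theta)/6$ | up to $h^2$ |
| Choice I | $\mathcal O(m\log(2hT))$ bits | $(2+\theta)/3$ | none |
| Choice II | $\mathcal O(m\log(2hT))$ bits | $(1+\theta)/2$ | through $\kappa_4\le\sqrt h\,\kappa_3$ |

The first row uses $a=5(1-\theta)/6$ and $b=(1-\theta)/2$. By Theorem 2, the last two exponents are optimal for their classes at this message length.

## 6 Conclusions

Coupled constraints in online MEPs can be enforced without a common dual vector. One sampled constraint per update gives bounds that are independent of the number of constraints and optimal for the budget, up to logarithms. Deterministic algorithms need $\Omega(h)$ bits per round to keep the cumulative violation sublinear.

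Some questions remain. For the weaker violation $\mathcal R^g_{i,T}$, our upper bounds hold for every $P$, but we have not shown that their dependence on $P$ is optimal. The dependence on $n$, $U$ and $m$ has not been optimized, and noisy gradients are not treated.

## 7 Appendix

### A. Proof of Lemma 3

Drop the indices $i,t$ and write $z=z_s$. For Choice I, let $d_1,\dots,d_m$ be orthonormal for $\|\cdot\|_z$. Lemma 2(i) gives $z\pm d_l\in\Omega$. By convexity, $\pm\langle\nabla g_k(z),d_l\rangle\le g_k(z\pm d_l)-g_k(z)$. Hence

$$|\langle\nabla g_k(z),d_l\rangle|\le|g_k(z+d_l)|+|g_k(z-d_l)|+|g_k(z)|.$$

As a vector indexed by $k$, the right side has $\ell_p$ norm at most $3\kappa_2$. Moreover, $(\|v\|_z^*)^2=\sum_l\langle v,d_l\rangle^2$. The triangle inequality in $\ell_{p/2}$ therefore gives

$$\Big(\sum_k(\|\nabla g_k(z)\|_z^*)^p\Big)^{1/p}\le3\sqrt m\,\kappa_2.$$

For Choice II, the left side is at most $\kappa\kappa_4$. By (2),

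$$w_k\le\|\nabla g_k(z)\|_z^*+|g_k(z)|+|g_k(0)|+4\varepsilon.$$

Taking $\ell_p$ norms and using $h^{1/p}\varepsilon\le\kappa_2$ proves the claim. □

### B. Proof of Lemma 4

Condition on $\mathcal F_s$ and $t_s=t$. By Lemma 3 and Jensen's inequality, index $k$ is drawn with probability at least

$$\frac1n\sum_i\frac{(w_{ik}^t)^p}{W^p}\ge\Big(\frac{\sum_iw_{ik}^t}{nW}\Big)^p.$$

For this draw, $\rho_s=[c_k^t]_+/\sum_iw_{ik}^t$. So the conditional mean of $\rho_s^p$ is at least $\|[c^t]_+\|_p^p/(nW)^p$. Averaging over the $\tau$ values of $t$ gives the result. □

### C. Proof of Lemma 5

By (2) and convexity, for all $y\in\Omega$,

$$c_{ik}^t+\langle v_{ik}^t,y-z_s\rangle\le g_{ik}^t(y)-\delta g_{ik}^t(0).$$

Take $t=t_s$ and $y=y_s$, and sum over $i$. The right side is then at most $(1-\delta)g_k^t(x_t^*)\le0$. Consequently,

$$\rho_s^{p-1}\langle\bar v_s,z_s-y_s\rangle\ge\rho_s^p.\tag{6}$$

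Let $\zeta_s=\eta\bar u_s+\frac14\rho_s^{p-1}\bar v_s$ and $\sigma_s=\|\zeta_s\|_{z_s}^*$. We have $\|\bar u_s\|_{z_s}^*\le\frac12$, $\|\bar v_s\|_{z_s}^*\le1$ and $2p-2\ge p$. Thus

$$\sigma_s\le\tfrac12,\qquad\sigma_s^2\le\tfrac12\eta^2+\tfrac18\rho_s^p.\tag{7}$$

Write $z_s^+$ for the minimizer in (3), before a possible reset. Its optimality condition gives

$$\langle\zeta_s,z_s-y_s\rangle\le\mathcal D_\phi(y_s,z_s)-\mathcal D_\phi(y_s,z_s^+)+\big[\langle\zeta_s,z_s-z_s^+\rangle-\mathcal D_\phi(z_s^+,z_s)\big].$$

The inequality of Lemma 2(ii) holds for both choices of $\phi$. So the bracket is at most

$$\max_{\lambda\ge0}\{\sigma_s\lambda-\lambda+\ln(1+\lambda)\}=-\sigma_s-\ln(1-\sigma_s)\le\sigma_s^2.$$

Call a maximal run of steps with the same $\eta$ a *phase*. Each phase starts at $0$, where $\nabla\phi=0$. The times $t_s$ increase, so $\sum_s\|y_{s+1}-y_s\|\le P$. Summing over a phase,

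$$\sum_s\big[\mathcal D_\phi(y_s,z_s)-\mathcal D_\phi(y_s,z_s^+)\big]\le\sup_{(1-\delta)\Omega}(\phi-\phi(0))+2P\sup_{(1-\delta)\Omega}\|\nabla\phi\|\le\Lambda.$$

The last step is immediate for Choice II. For Choice I, Lemma 2(iii) gives $\frac d{d\lambda}\phi(\lambda y)\le\vartheta/(1-\lambda)$ for $y\in\Omega$, so the first supremum is at most $\vartheta\ln(1/\delta)$. Each point of $(1-\delta)\Omega$ is the center of a ball of radius $\delta r$ in $\Omega$. Hence Lemma 2(iii) also bounds the second supremum by $\vartheta/(\delta r)$.

Number the phases $e=0,\dots,E$, where $E$ is the number of resets and the last phase may be empty. Let $R_e$ and $Q_e$ be the sums of $\langle\bar u_s,z_s-y_s\rangle$ and of $\rho_s^p$ over phase $e$. Combining the estimates above with (6), (7) and $\eta_0^2N\le\Lambda$ gives

$$2^{-e}\eta_0R_e+\tfrac18Q_e\le2\Lambda.$$

For $e<E$ we have $Q_e\ge32\Lambda$, and so $R_e\le-2^{e+1}\Lambda/\eta_0$. Also, $R_E\le2^{E+1}\Lambda/\eta_0$. Adding these inequalities yields $\sum_eR_e\le2\Lambda/\eta_0$.

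If $\Lambda\le N/4$, this bound equals $2\sqrt{\Lambda N}$. Otherwise, $|\langle\bar u_s,z_s-y_s\rangle|\le1$ gives $\sum_eR_e\le N\le2\sqrt{\Lambda N}$. This proves the first claim.

If $E\ge1$, then $-N\le R_{E-1}\le-2^E\Lambda/\eta_0\le-2^E$. Hence $E+1\le\log_2(2N)$, which also holds for $E=0$. Since $Q_e\le32\Lambda+1\le33\Lambda$ in every phase, the second claim follows. □

### D. Proof of Theorem 1

Fix one copy, and put

$$Y_s=-\frac{f^{t_s}(z_s,x_{t_s}^*)}{2n\kappa\kappa_1}\in[-1,1].$$

Convexity, $f^t(z_s,z_s)=0$ and (2) give $Y_s\le\langle\bar u_s,z_s-y_s\rangle+\delta+1/N$. The regret in block $s$ equals $2n\kappa\kappa_1\tau\,\mathbb E[Y_s\mid\mathcal F_s]$. By Lemma 5 and the Azuma–Hoeffding inequality, with probability at least $1-\nu/4$,

$$\sum_s\mathbb E[Y_s\mid\mathcal F_s]\le2\sqrt{\Lambda N}+\delta N+1+\sqrt{2N\ln(4/\nu)}\le N\big(\delta+2\sqrt{\Gamma/N}\big).\tag{8}$$

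Next, $e^{-x}\le1-x/2$ on $[0,1]$. Therefore the exponentials of the partial sums of $\frac12\mathbb E[\rho_s^p\mid\mathcal F_s]-\rho_s^p$ form a supermartingale. By Markov's inequality and Lemma 5, with probability at least $1-\nu/4$,

$$\sum_s\mathbb E[\rho_s^p\mid\mathcal F_s]\le2\sum_s\rho_s^p+2\ln(4/\nu)\le\Gamma.$$

Lemma 4 and Hölder's inequality, applied to the $N\tau$ rounds of this copy, then give

$$\sum_t\|[c^t]_+\|_p\le N\tau\,nW(\Gamma/N)^{1/p}.\tag{9}$$

By (2), $\|[g^t(z_s)]_+\|_p\le\|[c^t]_+\|_p+n\kappa_2(\delta+2/N)$. Also, $2\kappa_2/N\le W(\Gamma/N)^{1/p}$. Apply (8) and (9) to both copies, take a union bound, and use $2N\tau\le3T$. This proves (4).

Part (ii) follows by substitution. For (i), if $\Psi(N)\ge\frac12$, the trivial bound $\mathcal O(T)$ suffices. Otherwise $\delta=\Psi(N)$, so $1/N\le\delta^p$ and $P/(\delta N)\le\delta^p$. Hence $\Gamma/N=\tilde{\mathcal O}(\delta^p)$, and both bounds in (4) are $\tilde{\mathcal O}(\delta T)$. □

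### E. Proof of Lemma 6

Let $\Pi$ be the record together with the $M$ guesses. For a fixed seed, it takes at most $2^{B+M}$ values. Each message or guess is determined by the seed, the data of its author and the earlier messages. So, for a fixed seed, the pairs of inputs that produce a given value of $\Pi$ form a product set.

Let $C$ consist of the seed and all $E_{jk},Z_j,K_j$. The bits $\xi_{jk}$ are independent given $C$. With information measured in bits,

$$\sum_{j,k}I(\xi_{jk};\Pi\mid C)\le B+M.\tag{10}$$

Define the Hellinger distance by $H^2(\mu,\mu')=1-\sum_\pi\sqrt{\mu(\pi)\mu'(\pi)}$. We use three standard facts [20]. First, $H$ is a metric. Second, the total variation distance is at most $\sqrt2H$. Third, if a fair bit selects between $\mu$ and $\mu'$, its mutual information with the resulting sample is at least $H^2(\mu,\mu')$.

Fix $(j,k)$, and let $C'$ be $C$ without $E_{jk},Z_j,K_j$. Let $\mu_{uv}$ be the law of $\Pi$ given $C'$ when the pair at $(j,k)$ is $(u,v)$ and no other pair of period $j$ is overwritten. Under this conditioning, the inputs of the two agents are independent. The product structure thus gives a factorization $\mu_{uv}(\pi)=A_u(\pi)A'_v(\pi)$. In particular, $\mu_{00}\mu_{11}=\mu_{01}\mu_{10}$.

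Put $H_1=H(\mu_{00},\mu_{10})$, $H_2=H(\mu_{00},\mu_{01})$ and $S_{jk}=H_1+H_2$. Then

$$H(\mu_{00},\mu_{11})=H(\mu_{01},\mu_{10})\le S_{jk}.$$

Each of the events $\{Z_j=0,E_{jk}=1\}$ and $\{Z_j=0,E_{jk}=2\}$ has probability $\frac14$. Hence

$$I(\xi_{jk};\Pi\mid C)\ge\tfrac14\mathbb E[H_1^2+H_2^2]\ge\tfrac18\mathbb ES_{jk}^2.$$

By (10) and the Cauchy–Schwarz inequality, the average of $\mathbb ES_{jk}$ over $(j,k)$ is at most $\sqrt{8(B+M)/(Mh_0)}\le\frac14$.

Given $C'$ and $Z_j=0$, the law of $\Pi$ is $\frac12\mu_{00}+\frac14\mu_{01}+\frac14\mu_{10}$. Given $C'$, $Z_j=1$ and $K_j=k$, it is $\mu_{11}$. The total variation distance between these laws is at most $\frac54\sqrt2\,S_{jk}\le2S_{jk}$.

Let $\mathrm{TV}_j$ be the distance between the laws of $\Pi$ given $Z_j=0$ and given $Z_j=1$. Averaging over $C'$, $k$ and $j$ yields $\frac1M\sum_j\mathrm{TV}_j\le\frac12$. Since $\hat Z_j$ is a function of $\Pi$, it errs with probability at least $(1-\mathrm{TV}_j)/2$. Summing over $j$ completes the proof. □

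### F. Proof of Lemma 7

Let period $j$ have length $L_j$, and let $\lambda_j\ge0$ be the average of $(1-x_1^1(t))/\beta$ over it. If $x_t^*=ze_1$, then

$$-f^t(x,x_t^*)=\|x-x_t^*\|^2+(2-z)(z-x^1).$$

If $Z_j=0$, the regret of the period is therefore at least $\beta L_j\lambda_j$.

If $Z_j=1$, it is at least $(1+\beta)\beta L_j(\lambda_j-1)\ge-2\beta L_j[1-\lambda_j]_+$. In this case, the inequality $2^v-1\ge v\ln2$ shows that the sum of constraint $K_j$ over the period is at least $\gamma L_j(1-\lambda_j)\ln2$. The positive part of this sum is a lower bound on the violation of the period. When $M=1$, it is also a lower bound on $\mathcal R^g_{1,T}$.

Since $5\ln2-2\ge1$, we obtain

$$\frac{\mathcal R_{1,T}}\beta+\frac{5V_{1,T}}\gamma\ge\sum_jL_j\big((1-Z_j)\lambda_j+Z_j[1-\lambda_j]_+\big).$$

Let agent 1 guess $\hat Z_j=1$ exactly when $\lambda_j\ge\frac12$. All terms on the right are nonnegative, and each wrong guess contributes at least $L_j/2\ge T/(4M)$. By Lemma 6, the expectation over the instance and the seed is at least $T/16$. Some fixed instance attains at least this average. □

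### G. Proof of Theorem 2

Take $h_0=\lceil128(1+B/M)\rceil$. The values of $M$ chosen below satisfy $M\le\min\{T,2B\}$, so $h_0\le386B/M\le h$. For $\gamma\le\beta$, Lemma 7 gives

$$\max\{\mathbb E\mathcal R_{1,T},\mathbb EV_{1,T}\}\ge\frac{\gamma T}{96}\ge\frac T{1920}\Big(\frac MB\Big)^{1/p}.\tag{11}$$

For (i), put $M_0=(P^pB)^{1/(p+1)}$, $M=1+\lfloor M_0\rfloor$ and $\beta=\gamma$. If $M=1$, then $\Theta_T=0$. Otherwise $M\le2M_0$, and

$$\Theta_T\le M_0\Big(\frac M{128B}\Big)^{1/p}\le M_0\Big(\frac{M_0}B\Big)^{1/p}=P.$$

Since $M\ge\max\{1,M_0\}$, we have $(M/B)^{1/p}\ge\Psi(B)/2$. Now (11) gives (i).

For (ii), take $\beta=1$ and $M=1+\lfloor P\rfloor\ge(1+P)/2$ in (11). For $p=\infty$, take $M=1$ and $\beta=\gamma=1$. Whenever $P=0$ we have $M=1$, so the last statement of Lemma 7 applies. □

### H. Proof of Theorem 3

Put $q=\lfloor h/4\rfloor$ and $\gamma=(4q)^{-1/p}$. Agents 1 and 2 hold binary strings $a$ and $b$, indexed by $(\sigma,t,k)$ with $\sigma\in\{-1,1\}$, $t\le T$ and $k\le q$. Round $t$ has the $4q$ constraints

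$$\pm\frac\gamma2\,(a_{\sigma tk}-b_{\sigma tk})(1+\sigma x^1)\le0,$$

where each agent holds the term containing its own bit. Let $\mu=2^{-2qT}$, and let $\chi$ map the strings injectively to multiples of $\mu$ in $[0,1]$. Set

$$f_1^t(x,y)=\langle\mu x+\chi(a)e_1,y-x\rangle,\qquad f_2^t(x,y)=-\langle\chi(b)e_1,y-x\rangle.$$

All bounds in Assumptions 2 and 4 hold, and $f^t(x,y)+f^t(y,x)=-\mu\|x-y\|^2$.

First consider the inputs with $a=b$, for which $\mathcal X^t=\Omega$. Classify them by the record and by the signs of $x_1^1(1),\dots,x_1^1(T)$, counting zero as positive. Some class contains at least a fraction $2^{-B-T}$ of all strings. Let $\sigma$ be a majority sign in this class, and let $\mathcal I$ be the set of rounds with that sign. Put $\ell=q|\mathcal I|\ge qT/2$. The hypothesis on $B$ gives $B+T\le\ell/6$.

Fix the bits outside $\{(\sigma,t,k):t\in\mathcal I,\ k\le q\}$ at their most frequent joint value in the class. At least $2^{\ell-B-T}\ge2^{5\ell/6}$ strings remain. A Hamming ball of radius $\ell/4$ contains at most $2^{0.82\ell}$ strings. Hence two remaining strings differ in more than $\ell/4$ positions. Name them $a$ and $b$ so that $\sigma(\chi(a)-\chi(b))\ge\mu$.

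On the instance $(a,b)$, every nonzero constraint contains the factor $1+\sigma x^1$. So $-\sigma e_1$ is feasible in every round. It is also the solution, because for all $y\in\Omega$,

$$f^t(-\sigma e_1,y)=\big(\sigma(\chi(a)-\chi(b))-\mu\big)(1+\sigma y^1)\ge0.$$

Thus $\Theta_T=0$.

By the product structure noted in Appendix E, the instance $(a,b)$ produces the same record as $(a,a)$ and $(b,b)$. Agent 1 therefore makes the same decisions as on $(a,a)$, and $\sigma x_1^1(t)\ge0$ for $t\in\mathcal I$. If the strings differ in $D_t$ positions of such a round, then $D_t$ constraints are violated by at least $\gamma/2$. Therefore

$$V_{1,T}\ge\frac12\sum_{t\in\mathcal I}\Big(\frac{D_t}{4q}\Big)^{1/p}\ge\frac1{8q}\sum_{t\in\mathcal I}D_t\ge\frac\ell{32q}\ge\frac T{64}.\qquad\square$$
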